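# Hölder stable recovery of the initial pressure from an arbitrarily small aperture in nonlinear damped viscous photoacoustic tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear photoacoustic tomography, a small detector determines the initial pressure, but oscillations that travel past the detector rule out Hölder stability. We ask whether this obstruction persists for the Westervelt equation with memory. For constant coefficients and almost every initial pressure in a Sobolev space, it does not. The signals of two laser pulses, with energies adapted to the noise level and recorded on an arbitrarily small flat patch, determine the whole initial pressure with Hölder stability. The visible fine structure of the unknown serves as a probe: the nonlinearity shifts its arrival times by a ray transform of the entire pressure field, and this transform can be inverted stably. When memory is present, we also prove stability for pressures with fine structure only in a thin outer layer, using detectors along the edges of a box.

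## 1. Introduction

Photoacoustic tomography (PAT) images optical absorption in tissue through the sound it generates. A laser pulse creates an initial pressure proportional to the pulse energy, and one seeks this pressure from the waves recorded outside the specimen. In practice the detectors often cover only a small part of the surrounding surface.

For the linear wave equation, this limited-view problem is well understood. Uniqueness holds once sound from every point has had time to reach the detector. However, an edge is visible only if its normal line meets the detector [2, 3]. If some edges are invisible, Hölder stability fails [4], and one is left with logarithmic estimates (see [5]). Experimental remedies imprint additional structure on the source, using many speckle illuminations [6] or scanned ultrasonic heating [7].

Gupta, Dey, Tala and Roy [1] recently studied PAT for the nonlinear damped viscous wave equation
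$$
u_{tt}-c^2\Delta u-d\,\mathcal M*\Delta u_t=\eta\,(u^2)_{tt}\quad\text{in }\mathbb R^n\times(0,T),\qquad u(\cdot,0)=f,\quad u_t(\cdot,0)=0, \tag{1}
$$
where $*$ is convolution over $(0,t)$. They consider data on the whole boundary and treat the nonlinearity as a perturbation of the linear inverse problem. We ask a different question: *can the nonlinearity and the memory reveal the part of $f$ that linear acoustics hides from a small detector?* No result of [1] is used below.

Nonlinearity has been a tool in inverse problems since the work of Kurylev, Lassas and Uhlmann [8]. For the Westervelt equation, $\eta$ is recovered in [9, 10]. Finite differences in the amplitude yield Hölder stability for a semilinear equation in [11], and we borrow that device. These works recover coefficients using waves chosen by the observer, whereas here the only wave is the one generated by the unknown. The use of a random source in place of many probes goes back at least to [12], and our frequency splitting is a simple form of Bony's paralinearization [13]. For linear equations with memory, see [14] on PAT, [15] on high-frequency solutions, and [16] on stationary singularities.

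Our first contribution is a Hölder estimate for all of $f$, from the signals of $\varepsilon f$ and $2\varepsilon f$ on any flat patch (Theorem 4). It holds at almost every $f$, against all competitors in a Sobolev ball. For $\eta=0$ and a small patch, the same estimate fails at every $f$. To our knowledge, no Hölder estimate from an arbitrarily small aperture was previously known in PAT under Sobolev a priori bounds.

The mechanism is that pressure changes the sound speed. A visible high-frequency component of $f$ therefore arrives at a time that depends on the pulse energy and on the total pressure along its path, including the invisible part.

Our second contribution uses the memory (Theorem 5). A medium with memory retains a non-propagating copy of $f$, so the arrival times also contain a weighted X-ray transform of $f$. With detectors near a suitable curve, fine structure is then needed only near the surface of the specimen.

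Section 2 treats the forward model. Section 3 states the main results and reduces them to two propositions, which are proved in Sections 4 and 5. Section 6 concludes.

## 2. Analysis of the forward model

We assume throughout that:

- $n\in\{2,3\}$, and $c>0$, $d\ge0$ and $\eta$ are constants.
- $\mathcal M\in C^\infty([0,\infty))$, $\mathcal M\ge0$ and $\mathcal M'\le0$.
- $\Omega$ is a bounded open convex polygon or polyhedron, and $D\Subset\Omega$ is a smooth domain.
- The detector $\Gamma\ne\emptyset$ is a relatively open subset of the union of the open faces of $\Omega$.
- $s\ge20$ is an integer, and initial pressures are real functions in $H^s_0(D)$, extended by zero.

Put $m=d\mathcal M$ and choose the unit of length so that $c^2+m(0)=1$. Only $m|_{[0,T]}$ matters, so we take $m$ compactly supported. We require
$$
\operatorname{dist}(x,\Gamma)<T\qquad\text{for all }x\in\overline D. \tag{2}
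$$
The measurement is $\mathcal W(f)=u|_{\Gamma_T}$, where $\Gamma_T=\Gamma\times(0,T)$. Norms of measurements are taken in $L^2(\Gamma_T)$.

After an integration by parts, the left side of (1) is
$$
Pu=\Box u-m'*\Delta u+m\,\Delta f,\qquad \Box=\partial_t^2-\Delta .
$$
Following MacCamy [17], let $\varrho$ solve $\varrho+m'+\varrho*m'=0$, and put $\vartheta=m+\varrho*m$. With the initial conditions in (1), the equation $Pu=F$ is equivalent to
$$
\Box u+\varrho(0)u_t+\varrho'*u_t+\vartheta\,\Delta f=F+\varrho*F. \tag{3}
$$

We have $\vartheta=m-m'*\vartheta$, and hence
$$
\vartheta>0\quad\text{if } m(0)>0. \tag{4}
$$
Indeed, at a first zero $t_0$ of $\vartheta$ we would have both $m(t_0)=0$ and $m'=0$ on $(0,t_0)$.

We call the solution $v$ for $F=0$ the *linear wave* of $f$. Subtracting $\vartheta(t)f(x)$ from $v$ removes $\Delta f$ from (3). The energy inequality and the equation then give
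$$
\|\partial_t^jv(\cdot,t)\|_{H^{k-j}}\le C_ke^{C_kt}\|f\|_{H^k},\qquad 0\le j\le k, \tag{5}
$$
for every $f\in H^k(\mathbb R^n)$. Let $v_2$ solve $Pv_2=\eta(v^2)_{tt}$ with zero initial data, and set $g_1(f)=v|_{\Gamma_T}$ and $g_2(f)=v_2|_{\Gamma_T}$.

**Proposition 1.** *For each $E>0$ there are $\varepsilon_0,C>0$ with the following property. If $\|f\|_{H^s}\le E$ and $0<\varepsilon\le2\varepsilon_0$, then (1) with initial pressure $\varepsilon f$ has a unique solution in $C([0,T];H^{s-1})\cap C^1([0,T];H^{s-2})$, and*
$$
\|\mathcal W(\varepsilon f)-\varepsilon g_1(f)-\varepsilon^2g_2(f)\|\le C\varepsilon^3 .
$$

*Proof.* With $\rho=u-\eta u^2$, equation (3) becomes
$$
\rho_{tt}-\Delta u+\varrho(0)\rho_t+\varrho'*\rho_t=-\varepsilon\vartheta\Delta f.
$$
This is a quasilinear wave equation with small data. The convolution involves only first derivatives and is bounded on $L^1(0,t;H^{s-2})$. The usual energy iteration [18, §6.4] therefore gives a unique solution, of norm $O(\varepsilon)$.

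The linear energy inequality for $P(u-\varepsilon v)=\eta(u^2)_{tt}$ shows that $u-\varepsilon v=O(\varepsilon^2)$ in $C^2([0,T];H^{s-4})$. Hence $P(u-\varepsilon v-\varepsilon^2v_2)=O(\varepsilon^3)$ in $C([0,T];L^2)$. The energy and trace inequalities finish the proof. ∎

The linear term behaves as it does in a lossless medium.

**Proposition 2.** *(a) If $h\in H^2_0(D)$ and $g_1(h)=0$, then $h=0$.*

*(b) If some line through $D$ misses $\overline\Gamma$, there are $h_\lambda\in C_c^\infty(D)$ such that, as $\lambda\to\infty$,*
$$
\|h_\lambda\|_{H^s}\to0,\qquad \|h_\lambda\|_{L^2}\ge C^{-1}\lambda^{-s-1},\qquad \|g_1(h_\lambda)\|=O(\lambda^{-N})\ \text{ for every }N.
$$

*Proof.* Let $w$ be the linear wave of $h$, and let $U=\cos(t\sqrt{-\Delta})h$. Hats denote Laplace transforms in this proof. Put $a(p)=c^2+p\hat m(p)=1+O(|p|^{-1})$. For large $\operatorname{Re}p$ we have $(p^2-a\Delta)\hat w=ph-\hat m\Delta h$. Consequently
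$$
\hat w(y,p)=c^2a^{-3/2}\,\hat U(y,pa^{-1/2})\quad\text{for }y\notin\overline D,\qquad pa^{-1/2}=p+O(1). \tag{6}
$$

(a) For $y\in\Gamma$, (6) gives $\hat U(y,p)=O(e^{-pT})$ as $p\to+\infty$. The function $\int_0^Te^{p(T-t)}U(y,t)\,dt$ is therefore bounded on the positive axis. It is entire of exponential type, is bounded for $\operatorname{Re}p\le0$, and tends to zero as $p\to-\infty$. By the Phragmén–Lindelöf theorem it vanishes. Since $U$ is even in $t$, we obtain $U=0$ on $\Gamma\times(-T,T)$.

Let $\Gamma_0$ be the part of $\Gamma$ in one face, and let $\check x$ be the reflection of $x$ in that face. The free wave $U(x,t)+U(\check x,t)$ has zero Cauchy data on $\Gamma_0\times(-T,T)$. By the Holmgren–John theorem (see [5]), it vanishes at $t=0$ wherever $\operatorname{dist}(x,\Gamma_0)<T$. For $x\in D$ we have $h(\check x)=0$, so (2) gives $h=0$.

(b) Let $\omega$ be the direction of the line. Take $h_\lambda=\lambda^{-s-1}\phi(x)\cos(\lambda\omega\cdot x)$, where $0\neq\phi\in C_c^\infty(D)$ and $\operatorname{supp}\phi+\mathbb R\omega$ misses $\overline\Gamma$. Geometric optics for $\Box$ gives $|U_{tt}|\le C_N\lambda^{-N}(1+t)^{C_N}$ on $\Gamma$. Also $U=0$ there for small $t$. Thus $|\hat w(y,p)|\le C_N\lambda^{-N}|p|^{-2}$ on a fixed vertical line by (6), and we invert the Laplace transform. ∎

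## 3. Theory of the limited-view inverse problem

Fix a nonzero real $\beta\in C_c^\infty(\{|x|<1\})$. From now on, $\nu$ is a large power of $2$ and $\lambda=\nu^3$. Let $G\subset D$ be open with smooth boundary.

We call $f$ **textured on $G$** if, for all sufficiently large $\nu$, every point of $\overline G\times S^{n-1}$ is at distance at most $\nu^{-1/2}$ from a point $(x_*,\omega)$ satisfying
$$
\Big|\int f(x)\,e^{i\lambda\omega\cdot x}\beta\big(\nu(x-x_*)\big)\,dx\Big|\ge\lambda^{-s-4}. \tag{7}
$$
This says, quantitatively, that $f$ is nowhere in $G$ much smoother than its a priori class requires. An arbitrarily weak random perturbation makes any function textured.

**Proposition 3.** *Let $(e_k)$ be an orthonormal basis of $H_0^{s+2}(G)$, and let $Z_k$ be independent standard Gaussian variables. For every $f_0\in H^s_0(D)$ and $\sigma>0$, the function $f=f_0+\sigma\sum_kZ_ke_k$ almost surely belongs to $H^s_0(D)$ and is textured on $G$. In particular, almost every $f\in H_0^s(D)$, in the sense of prevalence [19], is textured on $G$.*

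*Proof.* The embedding $H^{s+2}_0(G)\subset H^s$ is Hilbert–Schmidt because $2>n/2$. Hence the series converges in $H^s$ almost surely.

For large $\nu$, choose a $\nu^{-1/2}$-net of $\overline G\times S^{n-1}$ consisting of at most $C\nu^{5/2}=C\lambda^{5/6}$ points $(x_*,\omega)$ with $B(x_*,\nu^{-1})\subset G$. For such a point put $\varphi=\cos(\lambda\omega\cdot x)\beta(\nu(x-x_*))$. The Gaussian variable $\int f\varphi$ has standard deviation at least
$$
\sigma\|\varphi\|_{L^2}^2/\|\varphi\|_{H^{s+2}}\ge C^{-1}\lambda^{-s-2}\nu^{-n/2}\ge C^{-1}\lambda^{-s-5/2}.
$$
Whatever its mean, (7) fails with probability at most $C\lambda^{-3/2}$. Since $\sum_\nu\lambda^{5/6-3/2}<\infty$, the Borel–Cantelli lemma applies. ∎

We now state the main results.

**Theorem 4.** *Let $\eta\ne0$, and let $f\in H^s_0(D)$ be textured on $D$. For every $E>\|f\|_{H^s}$ there is $C$ such that*
$$
\|f-\tilde f\|_{H^2}\le C\Big(\varepsilon+\varepsilon^{-2}\max_{j=1,2}\big\|\mathcal W(j\varepsilon f)-\mathcal W(j\varepsilon\tilde f)\big\|\Big)^{1/40} \tag{8}
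$$
*for all $0<\varepsilon\le\varepsilon_0$ and all $\tilde f\in H^s_0(D)$ with $\|\tilde f\|_{H^s}\le E$.*

**Theorem 5.** *Let $n=3$, $\eta\neq0$, $d\mathcal M(0)>0$ and $T>\operatorname{diam}\Omega$. Suppose that every plane meeting $D$ meets $\Gamma$. Then the conclusion of Theorem 4 holds as soon as $f$ is textured on a collar $G=\{x\in D:\operatorname{dist}(x,\partial D)<r_0\}$, however thin.*

The observer need not know the texture, and $\tilde f$ need not be textured. If the measurement error is at most a small number $\gamma$, two pulses with $\varepsilon=\gamma^{1/3}$ determine $f$ to accuracy $C\gamma^{1/120}$. In Theorem 5, $\Gamma$ may consist of arbitrarily narrow strips along the edges of a cube.

Proposition 2(b) shows two limits of these statements, whenever a line through $D$ misses $\overline\Gamma$:

- If $\eta=0$, then (8) fails at every $f$, for every positive exponent. Take $\tilde f=f+h_\lambda$ and $\varepsilon=\lambda^{-N/2}$ with $N$ large.
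- If $\eta\ne0$, no single constant works for all $f$ in the ball. Take $f=-\tilde f=h_\lambda$ and the same $\varepsilon$, and note that $g_2(f)=g_2(\tilde f)$.

Both theorems rest on a ray transform. Let $\mathcal V$ be the open set of $(x,\omega)\in\Omega\times S^{n-1}$ whose ray $x+t\omega$ meets $\Gamma$, not perpendicularly, at a time $\ell=\ell(x,\omega)\in(0,T)$. On $\mathcal V$ define
$$
XF(x,\omega)=\int_0^{\ell}F(x+t\omega,t)\,dt .
$$
Physically, $\varepsilon\eta Xv$ is the first-order advance in arrival time along the ray.

For $f,\tilde f$ of $H^s$ norm at most $E$, with linear waves $v,\tilde v$, write
$$
h=f-\tilde f,\qquad w=v-\tilde v,\qquad \delta=\sum_{j=1,2}\|g_j(f)-g_j(\tilde f)\|.
$$

**Proposition 6.** *Let $\eta\neq0$, let $f$ be textured on $G$, and let $\chi\in C_c^\infty(\mathcal V)$. There are $C$ and $\nu_0$, independent of $\tilde f$, such that for $\nu\ge\nu_0$,*
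$$
\sup_{G\times S^{n-1}}|\chi Xw|\le C\big(\nu^{-1/2}\|h\|_{H^3}+\nu^{16-s}+\lambda^{s+4}\delta\big).
$$

**Proposition 7.** *Take $G=D$ in the setting of Theorem 4, or let $G$ be the collar in the setting of Theorem 5. There are $\chi\in C_c^\infty(\mathcal V)$ and $C$ such that every $h\in H^s_0(D)$ and its linear wave $w$ satisfy*
$$
\|h\|_{H^2}\le C\big(\|\chi Xw\|_{H^3(G\times S^{n-1})}+\|g_1(h)\|\big).
$$

*Proof of Theorems 4 and 5.* By Proposition 1, $\delta$ is bounded by a constant times the bracket in (8). It suffices to show that $e:=\|h\|_{H^2}/(2E)\le C\delta^{1/40}$. We may assume $0<e\le1$. We may also assume that $\delta/e$ is small enough for the last term in Proposition 7 to be absorbed.

Put $\kappa=1/(s-5)$ and $A=\sup_{G\times S^{n-1}}|\chi Xw|$. By (5), $\chi Xw$ is bounded in $C^{s-2}$. Proposition 7 and interpolation give $e\le CA^{1-3/(s-2)}$, that is, $e^{1+3\kappa}\le CA$. Interpolation also gives $\|h\|_{H^3}\le Ce^{1-\kappa}$. By Proposition 6,
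$$
e^{1+3\kappa}\le C\big(\nu^{-1/2}e^{1-\kappa}+\nu^{16-s}+\nu^{3s+12}\delta\big).
$$
Choose $\nu\in[Ke^{-8\kappa},2Ke^{-8\kappa}]$, where $K\ge\nu_0$ is a large constant. Since $8(s-16)\ge s-2$, the first two terms are absorbed. This leaves $e^{(25s+94)/(s-5)}\le C\delta$, and the exponent is at most $40$ for $s\ge20$. ∎

## 4. Recovery of the arrival-time shift

In this section we prove Proposition 6. Let $(x_*,\omega)$ range over a compact subset of $\mathcal V$. All constants are uniform on that set. Choose coordinates in which the face hit by the ray lies in $\{x_n=0\}$ and $\Omega\subset\{x_n<0\}$. Define
$$
\mathcal K\psi(t)=\psi(t)+\int_0^\infty m'(\tau)\psi(t+\tau)\,d\tau,\qquad P^*\psi=\psi_{tt}-\Delta\mathcal K\psi,
$$
$$
\mathcal I\psi=\psi_t(\cdot,0)+\int_0^\infty m(t)\Delta\psi(\cdot,t)\,dt .
$$

Let $\psi$ be continuous, compactly supported in $\mathbb R^n\times[0,T)$, and smooth up to $\{x_n=0\}$ from each side. Suppose that $u(\cdot,0)$ is supported in $\overline D$ and $u_t(\cdot,0)=0$. Integration by parts gives
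$$
\iint (Pu)\psi=\iint_{x_n\neq0} u\,P^*\psi+\int u(\cdot,0)\,\mathcal I\psi-\iint_{x_n=0}u\,\mathcal K[\partial_n\psi], \tag{9}
$$
where the bracket denotes the jump across the plane.

Let $B=B(x_*,\nu^{-1})$, and consider the tube
$$
\{(x,t):\ x-t\omega\in B,\ x_n\le0,\ t\ge0\}.
$$
For large $\nu$ it meets $\{x_n=0\}$ inside $\Gamma_T$. An *amplitude* is a family of smooth functions on $\{x_n\le0,\ t\ge0\}$, supported in the tube, with $|\partial^\alpha b|\le C_\alpha\nu^{|\alpha|}$ for all $\alpha$. We use the same word for such functions on either end of the tube.

The symbol $\mathcal A$ stands for an amplitude depending linearly on the data of the statement in which it occurs. The sign $\equiv$ denotes equality up to an error $O(\lambda^{-N})$, uniform and with bounded support in the case of functions. Here $N$ is fixed and may be chosen as large as we wish.

Put $\Phi=\omega\cdot x-t$ and $\mathcal T=\partial_t+\omega\cdot\nabla+m'(0)/2$. Repeated integration by parts gives
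$$
\int_0^\infty e^{-i\lambda\tau}m'(\tau)b(x,t+\tau)\,d\tau=\sum_{j<J}\frac{\partial_\tau^j[m'(\tau)b(x,t+\tau)]_{\tau=0}}{(i\lambda)^{j+1}}+O\big((\nu/\lambda)^J\big),
$$
and likewise with $m$ in place of $m'$. Using $\nu^2/\lambda=\nu^{-1}$ and $1-m(0)=c^2$, we obtain
$$
\begin{aligned}
P^*(e^{i\lambda\Phi}b)&\equiv-2i\lambda e^{i\lambda\Phi}\big(\mathcal Tb+\nu^{-1}\mathcal A\big),\\
\mathcal I(e^{i\lambda\Phi}b)&\equiv-ic^2\lambda e^{i\lambda\omega\cdot x}\big(b(\cdot,0)+\nu^{-1}\mathcal A\big).
\end{aligned} \tag{10}
$$

For a function $\psi$ on the whole space, let $\psi^-$ be its restriction to $x_n\le0$. Let $\psi^+$ be the mirror image of its restriction to $x_n\ge0$.

**Lemma 8.** *Let $a^\pm$ be amplitudes on the tube, and let $a^0$ be an amplitude on its end in $\{x_n=0\}$. There is a continuous $\psi$, linear in these data, such that*
$$
P^*\psi^\pm\equiv-2i\lambda e^{i\lambda\Phi}a^\pm,\qquad [\partial_n\psi]\equiv-2i\lambda\omega_ne^{i\lambda\Phi}a^0 .
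$$
*Moreover, $\psi^\pm=e^{i\lambda\Phi}(b^\pm+\nu^{-1}\mathcal A)$, where $\mathcal Tb^\pm=a^\pm$ and $b^\pm=a^0$ on $\{x_n=0\}$.*

*Proof.* Integration along the rays shows that $b^\pm$ are amplitudes. The choice $\psi^\pm=e^{i\lambda\Phi}b^\pm$ is continuous, and
$$
[\partial_n\psi]=-e^{i\lambda\Phi}(2i\lambda\omega_na^0+\partial_nb^++\partial_nb^-).
$$
By (10), this choice solves the problem with errors $\nu^{-1}\mathcal A$ in $a^\pm$ and $a^0$. Apply the same construction to the errors and subtract. Each repetition gains a factor $\nu^{-1}$, so finitely many suffice. ∎

Given an amplitude $b$ on $B$, extend it along the tube by $\mathcal Tb=0$. Let $\psi_b$ be the function of Lemma 8 with $a^\pm=0$ and $a^0=b|_{x_n=0}$.

**Lemma 9.** *Let $f_1\in H_0^s(D)$ have norm at most $2E$, and let $v_1$ be its linear wave.*

*(a) For every amplitude $b$ on $B$,*
$$
\Big|\int f_1e^{i\lambda\omega\cdot x}b\,dx\Big|\le C\|g_1(f_1)\|+C\lambda^{-N}.
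$$

*(b) Suppose $|\partial^\alpha q|\le C_\alpha\nu^{|\alpha|}$ on $\mathbb R^n\times[0,T]$ for all $\alpha$. There is a linear map $R_q$ on amplitudes on $B$, independent of $f_1$, such that $R_qb=b\,Xq(\cdot,\omega)+\nu^{-1}\mathcal A$ and*
$$
\iint(v_1q)_{tt}\,\psi_b\equiv-\frac{c^2\lambda^2}2\int f_1e^{i\lambda\omega\cdot x}R_qb\,dx .
$$

*Proof.* (a) By (10) and a finite Neumann series, there is an amplitude $b'$ with $\mathcal I\psi_{b'}\equiv-ic^2\lambda e^{i\lambda\omega\cdot x}b$ on $\{x_n<0\}$. Apply (9) to $v_1$ and $\psi_{b'}$. The function $\mathcal K[\partial_n\psi_{b'}]$ is $O(\lambda)$ and is supported in $\Gamma\times[0,T)$. Dividing by $\lambda$ gives the claim.

(b) Integration by parts in time gives
$$
\iint(v_1q)_{tt}\psi_b=\iint v_1\,q\,\partial_t^2\psi_b+\int f_1\,(q\,\partial_t\psi_b-q_t\psi_b)\big|_{t=0}.
$$
The last integral has the form $\lambda\int f_1e^{i\lambda\omega\cdot x}\mathcal A$, so it contributes only to the remainder in $R_q$.

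Apply Lemma 8 with
$$
a^0=0,\qquad a^\pm=(-2i\lambda^2)^{-1}e^{-i\lambda\Phi}(q\,\partial_t^2\psi_b)^\pm,
$$
and multiply the result by $\lambda$. This gives $\Psi$ with $P^*\Psi\equiv q\,\partial_t^2\psi_b$ and $[\partial_n\Psi]\equiv0$. Here $a^-=qb/(2i)+\nu^{-1}\mathcal A$. Since $\mathcal Tb=0$, solving the transport equation from the detector back to $t=0$ gives the leading amplitude $\frac{i\lambda}2b\,Xq$ for $\Psi^-(\cdot,0)$. By (10),
$$
\mathcal I\Psi\equiv\tfrac12c^2\lambda^2e^{i\lambda\omega\cdot x}\big(b\,Xq+\nu^{-1}\mathcal A\big)\quad\text{on }\{x_n<0\}.
$$
Finally, (9) gives $\iint v_1q\,\partial_t^2\psi_b\equiv-\int f_1\mathcal I\Psi$. ∎

*Proof of Proposition 6.* We may assume $H:=\|h\|_{H^3}>0$. Split each linear wave as $v=v_{\rm lo}+v_{\rm hi}$ by a smooth cutoff at spatial frequency $\nu$. Put $q=w_{\rm lo}/H$. By (5) and the embedding $H^2\subset L^\infty$,
$$
|\partial^\alpha q|+|\partial^\alpha\tilde v_{\rm lo}|\le C_\alpha\nu^{\max(|\alpha|-1,0)},\qquad |w_{\rm hi}|\le CH\nu^{-1}. \tag{11}
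$$

Given a point of $\operatorname{supp}\chi\cap(\overline G\times S^{n-1})$, choose $(x_*,\omega)$ within distance $\nu^{-1/2}$ of it satisfying (7). By (11), the value of $Xw$ at the given point differs from $H\,Xq(x_*,\omega)$ by at most $CH\nu^{-1/2}$. It remains to bound $H\mu$, where $\mu=|Xq(x_*,\omega)|$. We may assume $\mu\ge\nu^{-1/2}$.

*Step 1: the data control the pairing of $f$ with $R_qb$.* Let $b$ be an amplitude on $B$. Apply (9) to $v_2-\tilde v_2$ and $\psi_b$. Since $\eta\ne0$,
$$
\Big|\iint(v^2-\tilde v^2)_{tt}\psi_b\Big|\le C\lambda\delta+C\lambda^{-N}.
$$
Insert the identity
$$
v^2-\tilde v^2=2Hvq+2w\tilde v_{\rm lo}+(v_{\rm hi}^2-\tilde v_{\rm hi}^2)-(v_{\rm lo}^2-\tilde v_{\rm lo}^2).
$$
By Lemma 9(b) and then Lemma 9(a), both with $f_1=h$, the second term contributes $O(\lambda^2\delta+\lambda^{2-N})$.

For the last two terms, recall that $\omega$ is not normal to the face. The Fourier transform of $\psi_b$ in $(x_1,\dots,x_{n-1})$ is therefore smaller than any power of $\lambda^{-1}$ on $\{|\xi'|\le C^{-1}\lambda\}$. Hence, for every $k$,
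$$
\Big|\iint F\psi_b\Big|\le C_k\lambda^{-k}\sup_t\|F(\cdot,t)\|_{H^k}.
$$
We have $\|(v_{\rm lo}^2)_{tt}\|_{H^k}\le C_k\nu^{k+2}$, so taking $k$ large makes this contribution $O(\lambda^{-N})$.

For $j\le2$, (5) gives $\|\partial_t^jv_{\rm hi}\|_{H^{s-2}}\le C$ and $\|\partial_t^jv_{\rm hi}\|_{L^\infty}\le C\nu^{4-s}$. The Sobolev product inequality then gives $\|(v_{\rm hi}^2)_{tt}\|_{H^{s-2}}\le C\nu^{4-s}$. This term contributes $O(\lambda^{2-s}\nu^{4-s})$. The same bounds hold for $\tilde v$.

Applying Lemma 9(b) to the first term, and taking $N$ large, we conclude that
$$
H\Big|\int fe^{i\lambda\omega\cdot x}R_qb\,dx\Big|\le C\big(\delta+\lambda^{-s}\nu^{4-s}\big). \tag{12}
$$

*Step 2: inversion of $R_q$.* By (11), for large $\nu$ we have on $B$
$$
|Xq|\ge\mu-C\nu^{-1}\ge\mu/2,\qquad |\partial_x^\alpha Xq|\le C_\alpha\mu\nu^{|\alpha|}.
$$
Multiplication by $\mu/Xq$ therefore preserves amplitudes, and
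$$
\mu^{-1}R_q\big(\mu a/Xq\big)=a+(\mu\nu)^{-1}\mathcal A
$$
for every amplitude $a$ on $B$. Since $(\mu\nu)^{-1}\le\nu^{-1/2}$, a finite Neumann series produces an amplitude $b$ with
$$
R_qb\equiv\mu\,\beta\big(\nu(x-x_*)\big).
$$
Its bounds do not depend on $\tilde f$ or $\nu$. Now (7) and (12) give $H\mu\lambda^{-s-4}\le C(\delta+\lambda^{-s}\nu^{4-s})$. Thus $H\mu\le C(\lambda^{s+4}\delta+\nu^{16-s})$. ∎

## 5. Inversion of the ray transform

We begin with a compactness property in the spirit of velocity averaging [20].

**Lemma 10.** *If $F_k\rightharpoonup0$ in $L^2(\Omega\times(0,T))$, then $XF_k\to0$ in $L^2(\mathcal V)$.*

*Proof.* Extend $F_k$ by zero. Since $\Omega$ is convex, $XF_k$ is the restriction to $\mathcal V$ of $\int_{\mathbb R}F_k(x+t\omega,t)\,dt$. The Fourier transform of this function in $x$ is $\hat F_k(\xi,-\omega\cdot\xi)$, where $\hat F_k$ is the space-time Fourier transform.

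Put $n_k(\xi)=\int|\hat F_k(\xi,\tau)|^2d\tau$. Bounded support in time gives $\sup_\tau|\hat F_k(\xi,\tau)|^2\le Cn_k(\xi)$. The image of surface measure under $\omega\mapsto\omega\cdot\xi/|\xi|$ has a density in $L^{3/2}(-1,1)$. By Hölder's inequality,
$$
\int_{S^{n-1}}|\hat F_k(\xi,-\omega\cdot\xi)|^2d\omega\le C|\xi|^{-1/3}n_k(\xi).
$$
The contribution of large $|\xi|$ is thus uniformly small. For bounded $|\xi|$, the functions $\hat F_k$ tend to zero pointwise and boundedly. ∎

Next we parametrize $\mathcal V$ by $(y,\ell,\omega)$, where $y=x+\ell\omega\in\Gamma$. Then
$$
XF=\int_0^\ell F(y-r\omega,\ell-r)\,dr.
$$
We allow integrands that also depend on $r$ and $\omega$, and write $F_r=-\omega\cdot\nabla F$. Let $\partial_\ell$ and the spherical Laplacian $\Delta_\omega$ refer to these coordinates. They satisfy
$$
\partial_\ell XF=F(x,0)+XF_t, \tag{13}
$$
$$
\Delta_\omega XF=-\ell^2(F_t+F_r)(x,0)+X\big(2rF_t+(3-n)rF_r-r^2\Box F\big). \tag{14}
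$$
The first identity is immediate. For the second, polar coordinates centered at $y$ give
$$
\Delta_\omega F=r^2(F_{tt}-F_{rr})-(n-1)rF_r-r^2\Box F.
$$
Along the ray, $F_{tt}-F_{rr}=-\frac d{dr}(F_t+F_r)$. One integration by parts yields (14), with no boundary term at the detector $r=0$.

*Proof of Proposition 7.* By (2), there are finitely many open balls $B_i$ covering $\overline D$, and open caps $\Sigma_i\subset S^{n-1}$, with $\overline{B_i}\times\overline{\Sigma_i}\subset\mathcal V$. Choose $\chi=1$ near these sets. In the collar case, also require $\chi=1$ near the support of the function $\chi_1$ chosen in Step 2, which depends only on the geometry.

Suppose the estimate fails. Then there are $h_k\in H_0^s(D)$, with linear waves $w_k$, such that
$$
\|h_k\|_{H^2}=1,\qquad \chi Xw_k\to0\ \text{ in }H^3(G\times S^{n-1}),\qquad g_1(h_k)\to0.
$$
Proposition 2(a) gives $h_k\rightharpoonup0$ in $H^2$, so $h_k\to0$ in $H^1$. We obtain a contradiction by showing that $\Delta h_k\to0$ in $L^2$. The index $k$ is omitted in identities.

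*Step 1: the set $G$.* At $t=0$ we have $w_t=0$ and $w_{tt}=c^2\Delta h$. Use (13) for $w$ and (14) for $w_t$ to get
$$
\begin{aligned}
\Delta_\omega\partial_\ell Xw={}&\ell^2\big(m(0)\Delta h-\omega^{\mathsf T}\nabla^2h\,\omega\big)+(n-1)\ell\,\omega\cdot\nabla h\\
&+X\big(2rw_{tt}+(3-n)rw_{tr}-r^2\Box w_t\big).
\end{aligned} \tag{15}
$$
Here $\Box w_t=m'(0)\Delta w+m''*\Delta w-m'\Delta h$. By (5), the functions $w_{tt}$, $\nabla w_t$ and $\Box w_t$ therefore tend weakly to zero in $L^2$.

For rays ending on the face $\{x_n=0\}$, the value of $r$ at the point $z$ is $-z_n/\omega_n$. The last term in (15) is thus a finite sum of ray transforms of weakly null sequences, multiplied by smooth functions of $\omega$. By Lemma 10 it tends to zero. Hence
$$
\omega^{\mathsf T}\big(m(0)\Delta h_k\,\mathrm{Id}-\nabla^2h_k\big)\omega\to0\quad\text{in }L^2\big((B_i\cap G)\times\Sigma_i\big).
$$

The expression $\|\omega^{\mathsf T}Q\omega\|_{L^2(\Sigma_i)}$ is a norm on symmetric matrices $Q$. So the trace-free part of $\nabla^2h_k$ tends to zero in $L^2(G)$. For $\phi\in H^2(\mathbb R^n)$, Plancherel's theorem gives
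$$
\big\|\nabla^2\phi-n^{-1}\Delta\phi\,\mathrm{Id}\big\|_{L^2}^2=(1-n^{-1})\|\Delta\phi\|_{L^2}^2. \tag{16}
$$
If $G=D$, this finishes the proof.

In the collar case, choose $\zeta\in C_c^\infty(D)$ equal to $1$ near $D\setminus G$. Then (16) gives $\Delta((1-\zeta)h_k)\to0$. It remains to prove $\zeta\Delta h_k\to0$ in $L^2$.

*Step 2: the region inside the collar.* Let $0\le\chi_1\in C_c^\infty(\mathcal V\cap(G\times S^2))$. For $z\in\Omega$, and for $F$ compactly supported in $\Omega$, define
$$
W(z,\omega)=\ell(z,\omega)^2\int_0^\infty\vartheta(t)\chi_1(z-t\omega,\omega)\,dt,
$$
$$
IF(x,\omega)=\int_{\mathbb R}W(x+p\omega,\omega)F(x+p\omega)\,dp .
$$
The weight, extended by zero outside $\mathcal V$, is smooth on $\Omega\times S^2$. We measure $IF$ in $L^2$ of the space of oriented lines. For such a weighted X-ray transform, $I^*I$ is a pseudodifferential operator of order $-1$. It is elliptic at $(z,\xi)$ whenever $W(z,\omega)\ne0$ for some $\omega\perp\xi$ [21]. In particular, $I^*$ maps $L^2$ into $H^{1/2}_{\rm loc}$.

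Let $z\in\operatorname{supp}\zeta$ and $|\xi|=1$. The plane $z+\xi^\perp$ meets the open set $\Gamma$, so some ray from $z$ with direction $\omega\perp\xi$ meets $\Gamma$ obliquely. Its backward continuation passes through $G$, and those points belong to $\mathcal V$ because $T>\operatorname{diam}\Omega$. By (4) and compactness, we can choose $\chi_1$ so that $I^*I$ is elliptic over $\operatorname{supp}\zeta$.

By (3), $\Box w=-\vartheta\Delta h-\varrho(0)w_t-\varrho'*w_t$. Thus (14) gives
$$
Y:=X(r^2\vartheta\Delta h)=\Delta_\omega Xw+\ell^2h_r-X\big(2rw_t+(3-n)rw_r+r^2(\varrho(0)w_t+\varrho'*w_t)\big).
$$
The last integrand contains only first derivatives of $w$. It vanishes at $r=0$, so differentiating in $x$ produces no boundary term. By (5), $Y$ and $\nabla_xY$ are bounded in $L^2(\operatorname{supp}\chi_1)$, uniformly in $k$.

Now $I\Delta h=\int_{\mathbb R}(\chi_1Y)(x+p\omega,\omega)\,dp$, so $\partial_{x_j}I\Delta h_k$ is bounded in $L^2$. It differs from $I\partial_j\Delta h_k$ by the transform of $\Delta h_k$ with weight $\partial_jW$, which is also bounded. Therefore $I^*I\partial_j\Delta h_k$ is bounded in $H^{1/2}_{\rm loc}$.

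By ellipticity, $\zeta\partial_j\Delta h_k$ is bounded in $H^{-1/2}$ for each $j$. Hence $\zeta\Delta h_k$ is bounded in $H^{1/2}$. It is weakly null, so it tends to zero in $L^2$ by Rellich's theorem. ∎

## 6. Conclusion

The failure of Hölder stability in limited-view PAT depends on the linearity of the acoustic model. For equation (1) and almost every initial pressure, two pulse energies give Hölder stability from any flat aperture, in the observation time needed for linear uniqueness. Identity (15) shows how the missing information enters: derivatives of the arrival-time shift give the trace-free Hessian of the pressure, up to a compact error. The stationary component created by memory carries this information into regions without texture.

The results are theoretical. We have not optimized the exponent $1/40$ or the threshold $s\ge20$, and the constant obtained by compactness is not explicit. For fixed pulse energies, (8) retains a bias of order $\varepsilon^{1/40}$. We leave open whether this bias can be removed, as well as the extension to curved detectors and variable coefficients.

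## References

1. M. Gupta, A. Dey, P. Tala and S. Roy, Initial condition recovery in nonlinear damped viscous photoacoustic tomography using a convolutional neural network-guided gradient-free optimization framework, arXiv:2610.01015.
2. Y. Xu, L. V. Wang, G. Ambartsoumian and P. Kuchment, Reconstructions in limited-view thermoacoustic tomography, *Med. Phys.* 31 (2004).
3. P. Stefanov and G. Uhlmann, Thermoacoustic tomography with variable sound speed, *Inverse Problems* 25 (2009).
4. L. V. Nguyen, On singularities and instability of reconstruction in thermoacoustic tomography, *Contemp. Math.* 559 (2011).
5. C. Laurent and M. Léautaud, Lectures on unique continuation for waves, arXiv:2307.02155.
6. J. Gateau, T. Chaigne, O. Katz, S. Gigan and E. Bossy, Improving visibility in photoacoustic imaging using dynamic speckle illumination, *Opt. Lett.* 38 (2013).
7. L. Wang, G. Li, J. Xia and L. V. Wang, Ultrasonic-heating-encoded photoacoustic tomography with virtually augmented detection view, *Optica* 2 (2015).
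8. Y. Kurylev, M. Lassas and G. Uhlmann, Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations, *Invent. Math.* 212 (2018).
9. S. Acosta, G. Uhlmann and J. Zhai, Nonlinear ultrasound imaging modeled by a Westervelt equation, arXiv:2105.05423.
10. N. Eptaminitakis and P. Stefanov, Weakly nonlinear geometric optics for the Westervelt equation and recovery of the nonlinearity, arXiv:2208.13945.
11. M. Lassas, T. Liimatainen, L. Potenciano-Machado and T. Tyni, Uniqueness, reconstruction and stability for an inverse problem of a semi-linear wave equation, *J. Differential Equations* 337 (2022).
12. T. Helin, M. Lassas and L. Oksanen, Inverse problem for the wave equation with a white noise source, *Comm. Math. Phys.* 332 (2014).
13. J.-M. Bony, Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires, *Ann. Sci. École Norm. Sup.* 14 (1981).
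14. S. Acosta and B. Palacios, Thermoacoustic tomography for an integro-differential wave equation modeling attenuation, *J. Differential Equations* 264 (2018).
15. G. Covi, M. V. de Hoop and M. Salo, Propagation of singularities and inverse problems for the viscoacoustic wave equation, arXiv:2603.24497.
16. W. J. Hrusa and M. Renardy, On wave propagation in linear viscoelasticity, *Quart. Appl. Math.* 43 (1985).
17. R. C. MacCamy, A model for one-dimensional, nonlinear viscoelasticity, *Quart. Appl. Math.* 35 (1977).
18. L. Hörmander, *Lectures on Nonlinear Hyperbolic Differential Equations*, Springer, 1997.
19. B. R. Hunt, T. Sauer and J. A. Yorke, Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces, *Bull. Amer. Math. Soc.* 27 (1992).
20. F. Golse, P.-L. Lions, B. Perthame and R. Sentis, Regularity of the moments of the solution of a transport equation, *J. Funct. Anal.* 76 (1988).
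21. B. Frigyik, P. Stefanov and G. Uhlmann, The X-ray transform for a generic family of curves and weights, *J. Geom. Anal.* 18 (2008).
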